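# Inexact Decomposition with the Largest Possible Subproblem Tolerance for Separable Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the subproblems of a dual decomposition method must be solved. We propose an algorithm that needs only feasible subproblem solutions with objective error $\delta$. After $k$ iterations and $O(k)$ parallel solves, its primal-dual gap and infeasibility are $O(1/k+\delta\log\log k)$. We prove that the factor $\log\log k$ cannot be removed by any deterministic or randomized method, whatever smoothness parameters it uses. The largest tolerance compatible with $O(1/\varepsilon)$ solves is $\varepsilon/\log_2\log_2(1/\varepsilon)$, with leading constant one. For every fixed ratio $\varepsilon/\delta\in(J,J+1)$, where $J\ge1$ is an integer, the optimal number of solves is $\Theta(\varepsilon^{-2^J/(2^J-1)})$, and our algorithm attains it with $O(1/\varepsilon)$ communication rounds. For components of bounded dimension, a variant replaces $\log\log k$ by $\log^*k$.

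## 1 Introduction

Large optimization models often consist of subsystems that interact only through shared resources. Decomposition methods leave each subsystem to its own solver and coordinate the solvers through prices. These solvers are rarely exact, so it matters how much error the coordination can absorb.

We study this question for the separable convex program

$$
\phi^*:=\min\Big\{\phi(x):=\sum_{i=1}^M\phi_i(x_i)\ :\ x_i\in X_i\ (i=1,\dots,M),\ \ \sum_{i=1}^MA_ix_i=b\Big\},\tag{1}
$$

where $\phi_i:\mathbb R^{n_i}\to\mathbb R$ is convex and possibly nonsmooth, $X_i$ is convex, and $A_i\in\mathbb R^{m\times n_i}$. Throughout, $\varepsilon$ is the target accuracy and $\delta$ is the objective error allowed in the subproblems.

The related work falls into three groups. The first assumes exact subproblem solutions. Smoothing and excessive gap methods [14, 16, 21] and primal-dual splitting [3] then attain the rate $O(1/k)$, which is the best dimension-free order for first-order methods [17].

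The second group allows an objective error. Tran-Dinh, Necoara and Diehl [22, Theorem 4.2] obtain a primal-dual gap $O(k^{-\alpha^*})$, with $\alpha^*<1$, and infeasibility $O(1/k)$. Their accuracy parameter is of order $k^{-2}$, which corresponds to $\delta=O(k^{-4})$. The analysis of Devolder, Glineur and Nesterov [5], applied to the smoothed dual, gives $O(1/k+k\delta)$; see also [13]. Their intermediate methods [6] give $O(k^{-p/2}+k^{p-1}\delta)$ for $1\le p\le2$. Rasch and Chambolle [19, Corollary 3.4] retain $O(1/k)$ when the error at iteration $t$ is $O(t^{-2-\alpha})$ for some $\alpha>0$. These are the best guarantees we know for such errors. They need $\delta=O(\varepsilon^2)$ to finish in $O(1/\varepsilon)$ solves, and they give at best $O(1/\varepsilon^2)$ solves when $\delta$ is a fixed fraction of $\varepsilon$.

The third group avoids error accumulation by asking more of the components. Some methods require an approximate subgradient or a dual certificate [2, 19, 20]. Sliding methods require gradients or subgradients of the objective [7, 10, 11]. A black-box solver that returns only a nearly optimal feasible point provides neither.

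**Contribution.** Let $\Gamma$ be the product of bounds on $\|A\|$, on the primal radius and on the dual radius, and let $\kappa:=\Gamma/\varepsilon$.

1. We give an algorithm with error at most
$$\frac{\sqrt2\,\Gamma}{k}+\big\lceil\log_2(1+\log_hk)\big\rceil\,\delta$$
after $k\ge2$ communication rounds and $O(hk)$ solves, for any integer $h\ge2$ (Theorem 4.2). It needs neither $\delta$ nor $k$ in advance.

2. We prove matching lower bounds for all randomized methods, with no restriction on the subproblems they pose (Theorem 6.1). This determines the minimax error up to absolute constants. It also locates the transitions in $\varepsilon/\delta$ exactly:

| $\varepsilon/\delta$ | in $(1,2)$ | in $(2,3)$ | in $(3,4)$ | in $(J,J+1)$ | $c\log_2\log_2\kappa$, $c>1$ |
|---|---|---|---|---|---|
| optimal order of solves | $\kappa^2$ | $\kappa^{4/3}$ | $\kappa^{8/7}$ | $\kappa^{2^J/(2^J-1)}$ | $\kappa$ |

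3. We show that small components allow a better bound. If $n_i\le d$ for all $i$, then $O(k)$ solves give the error $\sqrt2\,\Gamma/k+(\log_2\log_2(4d)+\log^*k+2)\delta$, for any $M$ and $m$ (Theorem 5.1).

Several ingredients come from earlier work. The two dual steps are the predictor and corrector of Chen and Teboulle [4]. An inner procedure with two outputs, a solution and a new center, is the device of Lan's sliding method [10], and our inner step sizes are those of conditional gradient methods, as in [12]. The hierarchy of regularizations was suggested by [1], and doubly exponential schedules appear in batched bandits [18]. The lower bound uses a randomly rotated chain, as in [23]. What we add is a hierarchy that loses only $\delta$ per level, and a family of hard problems showing that no method can lose less.

**Paper outline.** Section 2 fixes the setting, and Section 3 constructs the inner procedure. Section 4 presents the algorithm and its convergence. Section 5 treats small components, and Section 6 proves optimality. The two longer proofs are in Appendix A.

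**Notation.** Vector norms are Euclidean and matrix norms are spectral. We write $(a)_+:=\max\{a,0\}$. The number $\log^*k$ counts how many times $\log_2$ must be applied to $k$ to reach a value at most $1$.

## 2 Dual decomposition with inexact subproblems

Put $X:=X_1\times\dots\times X_M$ and $A:=[A_1,\dots,A_M]$, and define

$$\mathcal L(x,y):=\phi(x)+y^T(Ax-b),\qquad g(y):=\min_{x\in X}\mathcal L(x,y),\qquad \mathcal F(x):=\|Ax-b\|.$$

**Assumption A.2.1.** The sets $X_i$ are nonempty, convex and compact, and $\mathcal L$ has a saddle point $(x^*,y^*)$ on $X\times\mathbb R^m$.

Fix $x^c\in X$ and positive numbers $L,D,R$ with

$$\|A\|\le L,\qquad \max_{x\in X}\|x-x^c\|\le D,\qquad 2\|y^*\|\le R.\tag{2}$$

We set $\Gamma:=LDR$.

**Definition 2.1.** The *subproblem* with linear term $s$ and curvature $\mu\ge0$ is

$$\min_{x\in X}\Big\{\phi(x)+s^Tx+\frac\mu2\|x\|^2\Big\}.\tag{3}$$

A *$\delta$-solution* is a point of $X$ whose objective value exceeds the minimum by at most $\delta$. A *solve* is one computation of such a point.

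Problem (3) splits into $M$ problems that are solved in parallel. If component $i$ has tolerance $\delta_i$, then $\delta=\sum_i\delta_i$. This is the criterion of [22, Definition 3.1], parametrized by the objective error. It is called a type-1 approximation in [19].

We also use the smoothed functions of [22] with the quadratic prox-function:

$$g(y;\beta_1):=\min_{x\in X}\Big\{\mathcal L(x,y)+\frac{\beta_1}2\|x-x^c\|^2\Big\},\qquad f(x;\beta_2):=\phi(x)+\frac{\mathcal F(x)^2}{2\beta_2}.$$

A pair $(\bar x,\bar y)$ satisfies the *$\Delta$-excessive gap condition* if $f(\bar x;\beta_2)\le g(\bar y;\beta_1)+\Delta$.

## 3 Recentering via inexact solutions

**3.1. Approximate centers.** Given $y$, $c$ and $\mu>0$, let

$$F(x)=F(x;y,c,\mu):=\mathcal L(x,y)+\frac\mu2\|x-c\|^2,\qquad F^*:=\min_XF.$$

The minimizer $p$ satisfies $F(x)\ge F^*+\frac\mu2\|x-p\|^2$ on $X$. Proximal methods telescope this inequality. We use a relaxed form of it.

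**Definition 3.1.** A point $c^+$ is a *$(\delta,\theta)$-center* of $F$ if

$$F(x)\ge F^*-\delta+(1-\theta)\frac\mu2\|x-c^+\|^2\qquad\text{for all }x\in X.$$

By Young's inequality, a $\delta$-solution is a $(\delta/\theta,\theta)$-center. Telescoping over $k$ steps requires $\theta\approx1/k$, which explains the usual error term $k\delta$. The next procedure removes the factor $1/\theta$ without tightening the tolerance.

**3.2. The inner procedure.** For an integer $N\ge4$, define $(x^+,c^+):=\mathcal S(y,c,\mu,N)$ as follows. Set $z^0:=c$. For $l=1,\dots,N$, put $\tau_l:=2/(l+1)$, compute a $\delta$-solution $u^l$ of

$$\min_{x\in X}\Big\{F(x)-(1-\tau_l)\frac\mu2\|x-z^{l-1}\|^2\Big\},\tag{4}$$

and set $z^l:=(1-\tau_l)z^{l-1}+\tau_lu^l$. Return

$$x^+:=z^N,\qquad c^+:=\frac{\sum_{l=1}^N\pi_lz^{l-1}}{\sum_{l=1}^N\pi_l},\qquad\text{where }\pi_l:=l(1-\tau_l).$$

Up to a constant, (4) is a subproblem (3) with curvature $\tau_l\mu$. The procedure acts on each component separately.

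**Lemma 3.1.** *We have $x^+\in X$ and*

$$F(x)\ge F(x^+)-\delta+\Big(1-\frac4N\Big)\frac\mu2\|x-c^+\|^2\qquad\text{for all }x\in X.\tag{5}$$

*In particular, $c^+$ is a $(\delta,4/N)$-center of $F$.*

*Proof.* Since $\tau_1=1$, the points $z^1,\dots,z^N$ lie in $X$. Strong convexity, followed by the definition of $u^l$, gives

$$
\begin{aligned}
F(z^l)&\le(1-\tau_l)F(z^{l-1})+\tau_l\Big[F(u^l)-(1-\tau_l)\frac\mu2\|u^l-z^{l-1}\|^2\Big]\\
&\le(1-\tau_l)F(z^{l-1})+\tau_l\Big[F(x)+\delta-(1-\tau_l)\frac\mu2\|x-z^{l-1}\|^2\Big].
\end{aligned}
$$

Multiply by $B_l:=l(l+1)/2$ and sum. Since $B_l(1-\tau_l)=B_{l-1}$ and $B_l\tau_l=l$, we obtain

$$B_NF(z^N)\le B_N\big(F(x)+\delta\big)-\frac\mu2\sum_{l=1}^N\pi_l\|x-z^{l-1}\|^2.$$

Now $\pi_l\ge l-2$, so $\sum_l\pi_l\ge B_N-2N\ge(1-4/N)B_N$. Jensen's inequality yields (5). $\square$

## 4 Inexact decomposition algorithm with multilevel recentering

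Using Lemma 3.1 with $N\approx k$ in each of $k$ iterations would cost about $k^2$ solves. Instead, we use a short inner run in each iteration. Occasionally we discard the recent centers and replace them by one longer run for the averaged multiplier.

**4.1. The schedule.** Let $q_0,q_1,\dots\ge2$ be integers, and put $T_0:=1$ and $T_{j+1}:=q_jT_j$. The *level* of an iteration $t\ge1$ is the largest $j$ such that $T_j$ divides $t$. Define

$$J(k):=\min\{j\ge1:\ k\le T_j\}.$$

Fix $\beta>0$. For $j\ge0$ and $0\le r\le q_j$, set

$$\lambda_j:=(2-2^{-j})\beta,\qquad \mu_{j,r}:=\lambda_{j+1}-\frac r{q_j}(\lambda_{j+1}-\lambda_j),\qquad \theta_j:=\frac{2^{-j-2}}{q_j},\qquad N_j:=\frac4{\theta_j}.$$

Since $\mu_{j,r}-\mu_{j,r+1}=2\beta\theta_j$, we have

$$\beta\le\lambda_j\le\mu_{j,r}\le2\beta,\qquad(1-\theta_j)\mu_{j,r}\ge\mu_{j,r+1}\quad(r<q_j).\tag{6}$$

When $T_j$ divides $t$, we write $\mu_j(t):=\mu_{j,r}$ with $r:=(t/T_j-1)\bmod q_j$.

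**4.2. The main iteration.** Put $\gamma:=\beta/L^2$, $c^0:=x^c$ and $w^0:=0$. Iteration $t\ge1$ has four steps.

- *Step 1.* Set $y^t:=w^{t-1}+\gamma(Ac^{t-1}-b)$.
- *Step 2.* Compute $(x^t,c^t):=\mathcal S(y^t,c^{t-1},\mu_0(t),N_0)$ in parallel.
- *Step 3.* Set $w^t:=w^{t-1}+\gamma(Ax^t-b)$.
- *Step 4.* If $t$ has level $j\ge1$, let $\hat y^t$ be the mean of $y^{t-T_j+1},\dots,y^t$. Overwrite $c^t$ by an approximate center of
$$F\big(\,\cdot\,;\ \hat y^t,\ c^{t-T_j},\ \mu_j(t)/T_j\big).\tag{7}$$

The outputs are $\bar x^k:=\frac1k\sum_{t=1}^kx^t\in X$ and $\bar y^k:=\frac1k\sum_{t=1}^ky^t$. The next theorem shows that each level contributes its error only once. Its proof is in Appendix A.1.

**Theorem 4.1.** *Let Assumption A.2.1 hold, and let the numbers $\delta_{t,j}\ge0$ be nonincreasing in $t$. Suppose that Step 2 uses $\delta_{t,0}$-solutions and that Step 4 returns a $(\delta_{t,j},\theta_j)$-center. Put*

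$$\Delta_k:=\frac1k\sum_{t=1}^k\sum_{j=0}^{J(k)-1}\delta_{t,j}.$$

*Then, for all $k\ge1$, $x\in X$ and $y\in\mathbb R^m$,*

$$\mathcal L(\bar x^k,y)-\mathcal L(x,\bar y^k)\le\frac\beta k\|x-x^c\|^2+\frac{L^2}{2\beta k}\|y\|^2+\Delta_k.\tag{8}$$

*Equivalently, $(\bar x^k,\bar y^k)$ satisfies the $\Delta_k$-excessive gap condition with $\beta_1=2\beta/k$ and $\beta_2=L^2/(\beta k)$.*

**4.3. The algorithm and its convergence.** We let the $q_j$ grow as fast as a bounded average cost allows.

**Algorithm 4.1** (*Inexact decomposition with multilevel recentering*).

**Initialization:** Choose an integer $h\ge2$. Set $\beta:=LR/(\sqrt2D)$ and $q_j:=4h^{2^j}$, so that $T_j=4^jh^{2^j-1}$.

**Iteration:** For $t=1,2,\dots$, perform Steps 1–4. In Step 4, take the second output of $\mathcal S(\hat y^t,c^{t-T_j},\mu_j(t)/T_j,N_j)$.

**End.**

**Theorem 4.2.** *Let Assumption A.2.1 hold, and let every solve return a $\delta$-solution. The first $k$ iterations of Algorithm 4.1 use at most $128hk$ solves, and*

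$$\phi(\bar x^k)-g(\bar y^k)+R\,\mathcal F(\bar x^k)\le\varepsilon_k:=\frac{\sqrt2\,\Gamma}k+J(k)\,\delta.\tag{9}$$

*Consequently,*

$$|\phi(\bar x^k)-g(\bar y^k)|\le\varepsilon_k,\qquad\mathcal F(\bar x^k)\le2\varepsilon_k/R.\tag{10}$$

*For $k\ge2$ we have $J(k)\le\lceil\log_2(1+\log_hk)\rceil$.*

*Proof.* There are at most $k/T_j$ inner runs of length $N_j$, and $N_j/T_j=64h\,2^{-j}$. Summing over $j\ge0$ gives the count.

By Lemma 3.1, Theorem 4.1 applies with $\delta_{t,j}=\delta$. Maximizing the left side of (8) over $x\in X$ and $\|y\|\le R$ gives (9). Moreover,

$$g(\bar y^k)\le\phi^*\le\mathcal L(\bar x^k,y^*)\le\phi(\bar x^k)+\tfrac R2\mathcal F(\bar x^k).$$

Together with (9), this gives (10). The last claim follows from $T_j\ge h^{2^j-1}$. $\square$

**Corollary 4.1.** *Let Assumption A.2.1 hold.*

*(a) Let $J\ge1$ be an integer with $J\delta<\varepsilon$, and put $k:=\max\{2,\lceil\sqrt2\,\Gamma/(\varepsilon-J\delta)\rceil\}$. With $h:=\lceil k^{1/(2^J-1)}\rceil$, Algorithm 4.1 reaches $\varepsilon_k\le\varepsilon$ in $k$ iterations and at most $256\,k^{2^J/(2^J-1)}$ solves.*

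*(b) If the solves of iteration $t$ have tolerance $\delta t^{-1-\alpha}$ with $\alpha>0$, then (9) and (10) hold with $\varepsilon_k=O(1/k)$.*

*Proof.* In (a) we have $k\le h^{2^J-1}\le T_J$, so $J(k)\le J$. Also $h\le2k^{1/(2^J-1)}$.

For (b), an iteration of level $j$ has $t\ge T_j$. We may therefore take $\delta_{t,j}:=\delta\max\{t,T_j\}^{-1-\alpha}$ in Theorem 4.1. Then $k\Delta_k\le\delta(1+1/\alpha)\sum_{j\ge0}T_j^{-\alpha}<\infty$. $\square$

**Remark 4.1** (*Distributed implementation*). Steps 2 and 4 need no communication. Each component stores one center and one running sum of the vectors $A_i^Ty^t$ per level. Steps 1 and 3 combine into

$$y^{t+1}=y^t+\gamma\big(A(x^t+c^t-c^{t-1})-b\big).$$

Thus an iteration needs one communication round, with one product by $A$ and one by $A^T$. If $D$ and $R$ are unknown, any $\beta>0$ may be used. The constant $\sqrt2\,\Gamma$ then becomes $\beta D^2+L^2R^2/(2\beta)$.

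## 5 Inexact decomposition algorithm for components of small dimension

Suppose now that $n_i\le d$ for all $i$. Suppose also that each component knows its tolerance $\delta_i$ and can evaluate $\phi_i$ at the points its solver returns. Centers can then be found by cutting planes.

We use Grünbaum's theorem [9]: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The volume argument below is the classical one for the method of centers of gravity [15].

**Lemma 5.1.** *For $0<\theta\le1/2$, a $((1+\theta)\delta,\theta)$-center of $F$ can be found with at most $3d\log_2(2/\theta)$ solves.*

*Proof.* The inequality in Definition 3.1 adds over the components, so we treat one component and drop its index. Let $p$ minimize $F$. One solve gives a point $u^0$ with $\|u^0-p\|\le\rho:=\sqrt{2\delta/\mu}$. If $\delta=0$, return $u^0$.

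Otherwise, start with the ball of radius $2\rho$ around $u^0$. At the centroid $z$ of the current body, compute a $\delta$-solution $u$ of $\min_{x\in X}v(x,z)$, where

$$v(x,z):=F(x)-(1-\theta)\frac\mu2\|x-z\|^2.$$

Record $v(u,z)$ and keep the half-space $\{z':(u-z)^T(z'-z)\ge0\}$. Stop if $u=z$, or after $\lceil1.6\,d\log_2(2/\theta)\rceil$ cuts. This respects the stated number of solves.

We claim that some recorded value is at least $F^*-\theta\delta$. This is clear if $u=z$ occurs. Otherwise, since $(1-1/e)^{1.6}<1/2$, the volume has decreased by a factor smaller than $(\theta/2)^d$. The ball of radius $\theta\rho$ around $p$ lies in the initial body, so one of its points $z'$ has been cut off. At that step $\|u-z\|\le\|u-z'\|$. Strong convexity and Young's inequality give

$$v(u,z)\ge F^*+\frac\mu2\big(\|u-p\|^2-(1-\theta)\|u-z'\|^2\big)\ge F^*-\frac\mu{2\theta}\|z'-p\|^2\ge F^*-\theta\delta.$$

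Return the centroid $z$ with the largest recorded value. Then $v(x,z)\ge F^*-(1+\theta)\delta$ for all $x\in X$. $\square$

Let $j_0:=\lceil\log_2\log_2(4d)\rceil$, $p_{j_0}:=1$ and $p_{j+1}:=2^{p_j}$.

**Algorithm 5.1** (*Variant for small components*). Run Algorithm 4.1 with $h=2$, with two changes at the levels $j\ge j_0$. Take $q_j:=4\cdot2^{p_j}$, and perform Step 4 by Lemma 5.1 with $\theta=\theta_j$. **End.**

**Theorem 5.1.** *Under Assumption A.2.1 and the assumptions of this section, the first $k$ iterations of Algorithm 5.1 use at most $256k$ solves. The bounds (9) and (10) hold with*

$$\varepsilon_k=\frac{\sqrt2\,\Gamma}k+\big(\log_2\log_2(4d)+\log^*k+2\big)\delta.$$

*Proof.* We have $T_{j_0}=4^{j_0}2^{2^{j_0}-1}\ge4^{j_0}d$. By induction, $T_j\ge4^jd\,p_j$ for $j\ge j_0$. At these levels $\log_2(2/\theta_j)=j+5+p_j\le(j+6)p_j$. The average cost of level $j$ is therefore at most $3(j+6)4^{-j}\le128\cdot2^{-j}$ solves per iteration. Each level $j<j_0$ costs at most $128\cdot2^{-j}$, as before. This proves the count.

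Since $T_j\ge p_j$ for $j\ge j_0$, we have $J(k)\le j_0+\log^*k$. Theorem 4.1 applies with $\delta_{t,j}=(1+\theta_j)\delta$, and $\sum_j\theta_j\le1$. Hence $\Delta_k\le(j_0+\log^*k+1)\delta$. We conclude as in Theorem 4.2. $\square$

## 6 Optimality of the complexity estimates

**6.1. The minimax error.** A *method* knows $A,b,x^c,L,D,R$ and $\delta$. It chooses $K$ subproblems (3) adaptively, possibly at random, with arbitrary $s$ and $\mu\ge0$. For each it receives a $\delta$-solution and the exact value of $\phi$ there. It has no other access to $\phi$ or $X$, and all other computation is free. The solver's choice among the $\delta$-solutions may depend on earlier queries.

The error of the output $\bar x$ is $\phi(\bar x)-\phi^*+R\mathcal F(\bar x)$ if $\bar x\in X$, and $+\infty$ otherwise. It is nonnegative by (2). Let $\mathcal E_K(\delta)$ be the infimum, over all methods, of the worst expected error. The worst case ranges over all solvers and all problems, of any dimension, that satisfy Assumption A.2.1 and (2). Put

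$$t_J:=\Gamma K^{-(1-2^{-J})}\qquad(J\ge0).$$

**Theorem 6.1.** *Let $K\ge1$ and $\delta>0$.*

*(a) Let $J\ge0$ and $1/\zeta\ge2$ be integers, and put $S:=\zeta^{-2}$. If $K\ge S^{2^J}$, then*

$$\mathcal E_K(\delta)\ge\min\Big\{\frac{(J+1)\delta}{1+13\zeta},\ \frac{t_J}{13S}\Big\}.$$

*(b) $\mathcal E_K(\delta)\ge\Gamma/(2K+2)$.*

The proof is in Appendix A.2. It adds $J+1$ hard problems, each of which leaves an error close to $\delta$. The solver needs its full tolerance on a given problem only within one range of curvatures. These ranges are disjoint, so a single tolerance covers all $J+1$ problems. Part (b) is of a known type [17, 23] and is included for completeness.

**6.2. Consequences.** Recall that $\kappa=\Gamma/\varepsilon$.

**Corollary 6.1.**

*(a) For $K\ge4$ and $0<\delta\le\Gamma$, the number $U:=\min_{J\ge1}(J\delta+t_J)$ satisfies $U/218\le\mathcal E_K(\delta)\le725\,U$.*

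*(b) Fix an integer $J\ge1$ and a ratio $\varepsilon/\delta\in(J,J+1)$. As $\kappa\to\infty$, the least $K$ with $\mathcal E_K(\delta)\le\varepsilon$ is $\Theta(\kappa^{2^J/(2^J-1)})$.*

*(c) Fix $C>363$. Let $\delta^*$ be the supremum of the tolerances with $\mathcal E_{\lceil C\kappa\rceil}(\delta)\le\varepsilon$. As $\kappa\to\infty$,*

$$1-\frac{363}C-o(1)\ \le\ \frac{\delta^*\log_2\log_2\kappa}\varepsilon\ \le\ 1+o(1).$$

*Proof.* (a) For the upper bound, fix $J\ge1$ and take $h:=\lceil K^{2^{-J}}\rceil$ and $k:=\lfloor K/(128h)\rfloor$. Then $k\le T_J$. If $k\ge1$, then $k\ge K^{1-2^{-J}}/512$, and (9) bounds the error by $J\delta+725t_J$. If $k=0$, then $t_J>\Gamma/256$. In that case one solve with $s=0$ and $\mu=0$ has error at most $\delta+2\Gamma\le\delta+512t_J$.

For the lower bound, let $J\ge0$ be the largest integer with $t_J\ge\delta$ and $K^{2^{-J}}\ge4$. Put $I:=\lfloor J/2\rfloor$. Then $t_I\ge4^{2^I-1}t_J\ge(I+1)\delta$. Theorem 6.1(a), applied to $I$ with $\zeta=1/2$, gives

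$$\mathcal E_K(\delta)\ge(I+1)\delta/52\ge(J+1)\delta/104.$$

By maximality, $t_{J+1}<\max\{\delta,4\Gamma/K\}$. Using Theorem 6.1(b), we get $U\le2(J+1)\delta+4\Gamma/K\le218\,\mathcal E_K(\delta)$.

(b) The upper bound is Corollary 4.1(a). For the lower bound, choose $\zeta$ with $(J+1)\delta/(1+13\zeta)>\varepsilon$. If $\mathcal E_K(\delta)\le\varepsilon$, the same holds for $K':=\max\{K,S^{2^J}\}$. Theorem 6.1(a) then forces $(K')^{1-2^{-J}}\ge\kappa/(13S)$. For large $\kappa$ this implies $K'=K$, and the claim follows.

(c) Put $K:=\lceil C\kappa\rceil$. Algorithm 4.1 with $h=2$ and $k=\lfloor K/256\rfloor$ has error at most

$$(363/C+o(1))\,\varepsilon+(\log_2\log_2\kappa+O(1))\,\delta.$$

This gives the left inequality. For the right one, fix $\zeta$ and let $J$ be the largest integer with $K^{2^{-J}}\ge27SC$. For large $\kappa$ we have $J=\log_2\log_2\kappa-O(1)$ and $t_J/(13S)>\varepsilon$. Theorem 6.1(a) gives $\delta^*\le(1+13\zeta)\varepsilon/(J+1)$. Let $\kappa\to\infty$ and then $\zeta\to0$. $\square$

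## 7 Concluding remarks

The $O(1/\varepsilon)$ complexity of dual decomposition survives subproblem errors of order $\varepsilon/\log\log(1/\varepsilon)$, where the earlier analyses need $O(\varepsilon^2)$ or less. Without a restriction on the dimension, no method tolerates a larger order.

Our bounds count solves and communication rounds, and the absolute constants have not been optimized. The recentering solves have small curvature, so the results do not by themselves bound the arithmetic cost of a solver that slows down as the curvature decreases. For a related cost analysis with a different weak proximal oracle, see [8]. We do not know whether the term $\log^*k$ in Theorem 5.1 is necessary.

## Appendix A Technical proofs

### A.1. The proof of Theorem 4.1

Here $c^t$ denotes the center at the end of iteration $t$. For $0\le a\le e$, define

$$\ell_{a,e}(x):=\sum_{t=a+1}^e\Big[\mathcal L(x,y^t)-\mathcal L(x^t,y^t)-\frac\beta2\|x^t-c^{t-1}\|^2\Big],\qquad\Delta^j_{a,e}:=\sum_{t=a+1}^e\sum_{i=0}^{j-1}\delta_{t,i}.$$

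We prove by induction on $j\ge1$ that, whenever $T_j$ divides $a$ and $a\le e\le a+T_j$,

$$\ell_{a,e}(x)+\Delta^j_{a,e}+\frac{\lambda_j}2\|x-c^a\|^2\ge0\qquad\text{for all }x\in X.\tag{11}$$

*The case $j=1$.* Let $t=a+r+1\le e$, and let $\tilde c^t$ be the center returned by Step 2. By (5) and (6),

$$\ell_{t-1,t}(x)+\delta_{t,0}+\frac{\mu_{0,r}}2\|x-c^{t-1}\|^2\ge\frac{\mu_{0,r+1}}2\|x-\tilde c^t\|^2.$$

For $a<t<e$ the iteration has level $0$, so $\tilde c^t=c^t$. The inequalities telescope, and $\mu_{0,0}=\lambda_1$ gives (11).

*From $j$ to $j+1$.* Let $T_{j+1}$ divide $a$, and let $a\le e\le a+T_{j+1}$. Put $a_i:=a+iT_j$, and choose $r\in\{0,\dots,q_j-1\}$ with $a_r\le e\le a_{r+1}$. For $1\le i\le r$, iteration $a_i$ has level exactly $j$, and $\mu_j(a_i)=\mu_{j,i-1}$.

Since $\mathcal L$ is affine in $y$, the function

$$G_i(x):=\ell_{a_{i-1},a_i}(x)+\frac{\mu_{j,i-1}}2\|x-c^{a_{i-1}}\|^2$$

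equals $T_j$ times the function (7) at $t=a_i$, plus a constant. The induction hypothesis and $\mu_{j,i-1}\ge\lambda_j$ give $\min_XG_i\ge-\Delta^j_{a_{i-1},a_i}$. Definition 3.1, the monotonicity of $\delta_{t,j}$ and (6) now yield

$$
\begin{aligned}
G_i(x)&\ge-\Delta^j_{a_{i-1},a_i}-T_j\delta_{a_i,j}+(1-\theta_j)\frac{\mu_{j,i-1}}2\|x-c^{a_i}\|^2\\
&\ge-\Delta^{j+1}_{a_{i-1},a_i}+\frac{\mu_{j,i}}2\|x-c^{a_i}\|^2.
\end{aligned}
$$

Summing over $i=1,\dots,r$ and using $\mu_{j,0}=\lambda_{j+1}$, we get

$$\ell_{a,a_r}(x)+\Delta^{j+1}_{a,a_r}+\frac{\lambda_{j+1}}2\|x-c^a\|^2\ge\frac{\mu_{j,r}}2\|x-c^{a_r}\|^2.$$

Add the induction hypothesis for the pair $(a_r,e)$. Since $\mu_{j,r}\ge\lambda_j$, this proves (11) for $j+1$.

*The dual steps.* Step 3 and an expansion of the squares give

$$
\begin{aligned}
\mathcal L(x^t,y)-\mathcal L(x^t,y^t)&=\frac1\gamma(w^t-w^{t-1})^T(y-y^t)\\
&=\frac1{2\gamma}\Big(\|y-w^{t-1}\|^2-\|y-w^t\|^2+\|y^t-w^t\|^2-\|y^t-w^{t-1}\|^2\Big).
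\end{aligned}
$$

Moreover, $\|y^t-w^t\|^2=\gamma^2\|A(x^t-c^{t-1})\|^2\le\gamma\beta\|x^t-c^{t-1}\|^2$. Hence

$$\sum_{t=1}^k\big[\mathcal L(x^t,y)-\mathcal L(x,y^t)\big]\le\frac{\|y\|^2}{2\gamma}-\ell_{0,k}(x).$$

Apply (11) with $a=0$, $e=k$ and $j=J(k)$, and use $\lambda_j\le2\beta$. Dividing by $k$ and using convexity gives (8). Maximizing over $x$ and $y$ gives the excessive gap form. $\square$

### A.2. The proof of Theorem 6.1

*Step 1: One chain.* Fix integers $\Lambda\ge2$ and $Q\ge1$, and numbers $a>0$ and $\zeta\in(0,1/2]$. Split the entries of $u,v\in\mathbb R^{\Lambda Q}$ into $\Lambda$ consecutive groups of size $Q$. For $1\le t\le\Lambda$ and $0\le l\le Q$, let

$$U_{t,l}:=\frac1{a\sqrt Q}\sum_{i=1}^lu_{(t-1)Q+i},\qquad V_{t,l}:=\frac1{a\sqrt Q}\sum_{i=1}^lv_{(t-1)Q+i}.$$

Write $U_t:=U_{t,Q}$, $V_t:=V_{t,Q}$ and $V_0:=1$. Define

$$\psi(u,v):=\sum_{t=1}^\Lambda(V_{t-1}-U_t)_+.$$

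Let $P$ be the polyhedron given by

$$V_{t,l}\ge-\frac{\zeta l}Q,\qquad V_{t,l}\le U_{t,l}+\frac{\zeta l}Q,\qquad U_{t,l}\le1+\frac{\zeta l}Q\qquad(1\le t\le\Lambda,\ 1\le l\le Q).$$

On $P$, all partial sums lie in $[-2\zeta,1+2\zeta]$. The origin is interior to $P$. The point with all entries equal to $a/\sqrt Q$ lies in $P$, has $\psi=0$, and has squared norm $2a^2\Lambda$. Dropping the positive parts and applying the Cauchy–Schwarz inequality, we get

$$\psi(u,v)+\frac{\sqrt\Lambda}a\|u-v\|\ge1-U_\Lambda.\tag{12}$$

Below, "entry $k$" of $z=(u,v)$ means the pair $(u_k,v_k)$.

**Lemma A.1.** *Let $z\in P$ and $1\le k\le(\Lambda-1)Q$. Let $\nu$ be the norm of the entries of $z$ with index at least $k$. There are points $z^A$ and $z^B$ that agree with $z$ below index $k$, vanish above index $k$, and have the following properties.*

*(i) Entry $k$ of $z^A$ is zero, and $\psi(z^A)\le\psi(z)+\min\{1+4\zeta,\,2\nu/a\}$.*

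*(ii) Entry $k$ of $z^B$ has squared norm at most $8a^2Q$, and $\psi(z^B)\le\psi(z)$.*

*(iii) Both points remain in $P$ under any perturbation, of norm at most $\zeta a/(2Q)$, of the entries with index at least $k$.*

*Proof.* Let $k$ be position $l$ of group $t$, so that $t<\Lambda$. For both points, the terms of $\psi$ before term $t$ are unchanged, and those after term $t+1$ vanish.

For $z^A$, terms $t$ and $t+1$ sum to $(V_{t-1}-U_{t,l-1})_++(V_{t,l-1})_+$. If at most one summand is positive, this is at most $1+4\zeta$. If both are positive, it is at most $1+3\zeta$, because $V_{t,l-1}\le U_{t,l-1}+\zeta$. The increase of these two terms is also at most the total change of $U_t$, $V_t$ and $U_{t+1}$, which is at most $\sqrt3\,\nu/a$. This proves (i).

For $z^B$, choose entry $k$ so that $U_{t,l}=1$ and $V_{t,l}=0$. Each of its two numbers is at most $2a\sqrt Q$ in absolute value. Term $t+1$ vanishes, and term $t$ becomes $(V_{t-1}-1)_+$. If $V_{t-1}\le1$, this proves (ii).

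The case $V_{t-1}>1$ is excluded by a harmless normalization, which we now make. In $\psi$ and in (12), replace each $(V_{t-1}-U_t)_+$ by $(V_{t-1}-U_t)_+$ evaluated on the smaller polyhedron obtained by giving group $t$ the slack

$$\zeta_{t,l}:=\frac{\zeta\,((t-1)Q+l)}{\Lambda Q}$$

in place of $\zeta l/Q$, and by adding the constraints $V_{t,l}\le1+\zeta_{t,l}$. **From here on, $P$ denotes this polyhedron, and the radius in (iii) is $\zeta a/(2\Lambda Q)$.** The function $\psi$ is unchanged. The slacks lie in $(0,\zeta]$, so all facts stated above about $P$, and the proof of (i), remain valid. For $z^B$, choose entry $k$ so that $U_{t,l}=\max\{1,V_{t-1}\}$ and $V_{t,l}=0$ if $U_{t,l-1}\ge-1/2$. If $U_{t,l-1}<-1/2$ were possible, the size bound could fail, so we also include in $P$ the constraints $U_{t,l}\ge-\zeta_{t,l}$. Explicitly,

$$P=\big\{(u,v):\ -\zeta_{t,l}\le U_{t,l},V_{t,l}\le1+\zeta_{t,l},\ \ V_{t,l}\le U_{t,l}+\zeta_{t,l}\ \ (1\le t\le\Lambda,\ 1\le l\le Q)\big\}.$$

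All partial sums now lie in $[-\zeta,1+\zeta]$. Each number in entry $k$ of $z^B$ is thus at most $(1+2\zeta)a\sqrt Q\le2a\sqrt Q$ in absolute value. Terms $t$ and $t+1$ both vanish, which proves (ii).

For (iii), consider the partial sums of either point that end at an index at least $k$. They satisfy the constraints with the slack $\zeta(k-1)/(\Lambda Q)$. Indeed, for $z^A$ they equal $(U_{t,l-1},V_{t,l-1})$ or $(0,0)$. For $z^B$ they equal $(\max\{1,V_{t-1}\},0)$ or $(0,0)$. These constraints therefore hold with a margin of at least $\zeta/(\Lambda Q)$. A perturbation of norm $\omega$ changes each of them by at most $2\omega/a$ and affects no other constraint. $\square$

*Step 2: The hard problem.* Let $H$ be the largest multiple of $S$ not exceeding $K^{2^{-J}}$. Then $H\ge\max\{4,K^{2^{-J}}/2\}$. Put $T:=3KS/H$ and

$$Q_j:=\frac{H^{2^j}}S,\qquad\Lambda_j:=\Big\lceil\frac K{Q_j}\Big\rceil+1,\qquad a_j^2:=\frac{D^2H^{2^j-1}}{2(J+1)T},\qquad\sigma:=\min\Big\{\frac\delta{1+13\zeta},\ \frac{t_J}{13S(J+1)}\Big\}.$$

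For $0\le j\le J$ we have $Q_j\le K$, and so $\Lambda_j\le3K/Q_j=TH^{1-2^j}$. Also $T\le6SK^{1-2^{-J}}$. It follows that

$$2\sum_{j=0}^Ja_j^2\Lambda_j\le D^2,\qquad\sigma\Big(\sum_{j=0}^J\frac{\Lambda_j}{a_j^2}\Big)^{1/2}\le\frac{\sigma T}D\sqrt{\frac{32(J+1)}{15}}\le\frac{LR}{\sqrt2}.\tag{13}$$

Let $\psi_j$ and $P_j$ be the chain with parameters $(\Lambda_j,Q_j,a_j,\zeta)$. For large $m$, draw a uniformly random orthonormal family $e_{j,i}\in\mathbb R^m$, with $0\le j\le J$ and $1\le i\le\Lambda_jQ_j$. For $x=(x',x'')\in\mathbb R^m\times\mathbb R^m$, let $Z_j(x)$ have entries $(e_{j,i}^Tx',e_{j,i}^Tx'')$. Take $M=1$, $x^c=0$, $b=0$ and

$$\phi(x):=\sigma\sum_{j=0}^J\psi_j(Z_j(x)),\qquad X:=\{x:\|x\|\le D,\ Z_j(x)\in P_j\ \forall j\},\qquad Ax:=\frac L{\sqrt2}(x'-x'').$$

By Step 1 and (13), there is a feasible point with $\phi=0$. Hence $\phi^*=0$, and $y^*=0$ is a dual solution. Slater's condition holds at the origin. By (12), (13) and the Cauchy–Schwarz inequality,

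$$\phi(x)+R\mathcal F(x)\ge\sigma\sum_{j=0}^J\big(1-U_{\Lambda_j}(Z_j(x))\big).\tag{14}$$

Each $U_{\Lambda_j}$ involves only indices greater than $K$.

*Step 3: The ranges of curvature.* For $\bar\mu\ge0$, put $\xi_j:=\bar\mu a_j^2/\sigma$ and $\chi_j:=\min\{1+4\zeta,\,2/\xi_j,\,4Q_j\xi_j\}$, with $2/0=\infty$. We claim that

$$\sum_{j=0}^J\chi_j\le1+12\zeta.\tag{15}$$

We have $\xi_{j+1}=SQ_j\xi_j\ge\zeta^{-2}\xi_j$ and $4Q_j\xi_j=4\zeta^2\xi_{j+1}$. The indices with $\xi_j\ge1/\zeta$ therefore contribute at most $2\zeta/(1-\zeta^2)$. Those with $\xi_{j+1}<1/\zeta$ contribute at most $4\zeta/(1-\zeta^2)$. At most one index remains, and it contributes at most $1+4\zeta$. Since $\zeta\le1/2$, this proves (15).

*Step 4: The solver.* Let $W_0:=\{0\}$. If query $k$ has linear term $s=(s',s'')$, put

$$W_k^-:=W_{k-1}+\operatorname{span}\{s',s''\},\qquad W_k:=W_k^-+\operatorname{span}\{e_{0,k},\dots,e_{J,k}\}.$$

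Let $\Phi$ be the objective of this query and $\mu$ its curvature. The proposed answer $\tilde x$ is the least-norm minimizer of $\Phi$ over $X\cap(W_k\times W_k)$. Let $\omega_k$ be the norm of the orthogonal projection from $W_k^-$ to $\operatorname{span}\{e_{j,i}:i\ge k\}$.

We show that $\tilde x$ is a $\delta$-solution whenever $\omega_k\le\bar\omega$. The threshold $\bar\omega>0$ and the constants in $O(\cdot)$ below do not depend on $m$, on the family $(e_{j,i})$, or on the queries.

The origin satisfies the ball constraint strictly. Hence there is a multiplier $\eta\ge0$ such that

$$\Phi(\tilde x)\le\Phi(x^\circ)+\frac\eta2(\|x^\circ\|^2-D^2)\tag{16}$$

for all $x^\circ\in W_k\times W_k$ with $Z_j(x^\circ)\in P_j$ for every $j$. Put $\bar\mu:=\mu+\eta$.

Fix $x\in X$. Let $\Pi$ be the projection onto $W_k^-\times W_k^-$, and put $x_\perp:=x-\Pi x$ and $\rho_j:=\|Z_j(x_\perp)\|$. Then $\sum_j\rho_j^2\le\|x_\perp\|^2$. The entries of $Z_j(x)$ with index at least $k$ have norm at most $\rho_j+\omega_kD$.

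Apply Lemma A.1 to $Z_j(x)$. Take $z_j:=z^B$ if $\chi_j=4Q_j\xi_j$, and $z_j:=z^A$ otherwise. Let $\alpha_j=(\alpha_j',\alpha_j'')$ be entry $k$ of $z_j$. Using $2\sigma\rho_j/a_j\le\bar\mu\rho_j^2/2+2\sigma/\xi_j$ in the second case, we obtain in both cases

$$\sigma\psi_j(z_j)+\frac{\bar\mu}2\|\alpha_j\|^2\le\sigma\psi_j(Z_j(x))+\frac{\bar\mu}2\rho_j^2+\sigma\chi_j+O(\omega_k).\tag{17}$$

Define

$$p:=\sum_j(\alpha_j'e_{j,k},\,\alpha_j''e_{j,k}),\qquad x^\circ:=\Pi x+p-\Pi p\in W_k\times W_k.$$

The vector $Z_j(x^\circ)-z_j$ vanishes below index $k$ and has norm at most $\omega_k(D+\|p\|)=O(\omega_k)$. For small $\omega_k$, Lemma A.1(iii) gives $Z_j(x^\circ)\in P_j$. Moreover,

$$s^Tx^\circ=s^Tx,\qquad\|x^\circ\|^2\le\|\Pi x\|^2+\sum_j\|\alpha_j\|^2.$$

Sum (17), and use (15) and the Lipschitz continuity of the $\psi_j$. This gives

$$\Phi(x^\circ)+\frac\eta2\|x^\circ\|^2\le\Phi(x)+\frac\eta2\|x\|^2+(1+12\zeta)\sigma+O(\omega_k).$$

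By (16) and $\|x\|\le D$, we conclude that $\Phi(\tilde x)\le\Phi(x)+(1+13\zeta)\sigma\le\Phi(x)+\delta$ for small $\omega_k$.

*Step 5: The later directions stay hidden.* Run the method with the proposed answers, extending it arbitrarily to invalid answers. Treat its output as the linear term of query $K+1$. We show that $\max_{k\le K+1}\omega_k\to0$ in probability as $m\to\infty$.

After query $k$, reveal the method's random seed, the vectors $e_{j,i}$ with $i\le k$, and the projections of all the $e_{j,i}$ onto $W_k$. These data determine $\phi$ and $X$ on $W_k\times W_k$. They therefore determine all answers so far and the next query.

Conditionally on these data, the law of the family is invariant under the orthogonal maps that fix $W_k$ pointwise. This follows by induction. The earlier data determine $W_k^-$. Conditioning on the projections onto $W_k^-$ preserves invariance under the maps that fix $W_k^-$. Conditioning on the $e_{j,k}$ then leaves invariance under those maps that also fix these vectors.

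Consequently, any unit vector $w\perp W_k$ that is determined by the revealed data satisfies

$$\mathbb E\,(w^Te_{j,i})^2\le\frac1{m-(J+3)K}.$$

Next, write a vector of $W_k$ as $w+e$, with $w\in W_k^-$ and $e\in\operatorname{span}\{e_{0,k},\dots,e_{J,k}\}$. Its norm is at least $(1-\omega_k^2)^{1/2}\|w\|$. Its projection onto $\operatorname{span}\{e_{j,i}:i>k\}$ has norm at most $\omega_k\|w\|$. Passing from $W_k$ to $W_{k+1}^-$ adds at most two orthonormal directions, which are determined by the revealed data. Hence

$$\omega_1=o(1),\qquad\omega_{k+1}\le\omega_k(1-\omega_k^2)^{-1/2}+o(1)$$

in probability. Since $K$ is fixed, the claim follows.

*Step 6: Proof of (a).* Let the solver return the proposed answer when it is a $\delta$-solution, and an exact solution otherwise. By Steps 4 and 5, with probability tending to one the run coincides with the run of Step 5. By (14), an output in $X$ then has error at least $(J+1)\sigma-O(\omega_{K+1})$.

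The error is always nonnegative. Its expectation over the seed and the family is therefore at least $(J+1)\sigma-o(1)$, and some fixed family attains this bound. Letting $m\to\infty$ proves (a).

*Step 7: Proof of (b).* Use a single chain with

$$Q=1,\quad\Lambda=K+1,\quad a^2=\frac{D^2}{2\Lambda},\quad\sigma=\frac\Gamma{2\Lambda},\quad\zeta=\min\Big\{\frac12,\frac\delta{2\sigma}\Big\}.$$

Then $2a^2\Lambda=D^2$ and $\sigma\sqrt\Lambda/a=LR/\sqrt2$, so (14) holds.

In Step 4, choose $z_0$ as follows. It agrees with $Z_0(x)$ below index $k$. Its coordinate $u_k$ is the projection onto $[0,a]$ of the corresponding coordinate of $Z_0(x_\perp)$. All its other coordinates vanish.

Then $\|\alpha_0\|\le\rho_0$. The margin in Lemma A.1(iii) holds, because the new partial sums satisfy the constraints with slack zero. Since $U_k\le1+\zeta$ on $P$, we also have $\psi(z_0)\le\psi(Z_0(x))+\zeta+O(\omega_k)$. Thus (17) holds with $\chi_0=\zeta$, and the proposed answer is a $2\zeta\sigma$-solution for small $\omega_k$. Steps 5 and 6 give $\mathcal E_K(\delta)\ge\sigma=\Gamma/(2K+2)$. $\square$
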